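# PROJECTIVE SHAPES WITHOUT AN EIGENVALUE GAP

Claude

*Autonomous unpublished manuscript*

The chi-square theorem of Mardia and Patrangenaru for the extrinsic mean projective shape requires simple leading eigenvalues and a fixed number of landmarks. We remove the first requirement and relax the second. Our statistic is asymptotically equivalent to theirs under their hypotheses, and keeps its chi-square limit when eigenvalues are repeated. It gives a confidence region for the whole mean set whose undercoverage is $O(n^{-1/2})$, uniformly in the eigenvalues and the covariance matrix, over populations of bounded kurtosis. The size of the region has the optimal order at every population. Under a lower bound on the covariance, the method remains valid for $o\{(n/\log n)^{1/3}\}$ landmarks. It uses no tuning, resampling or randomization.

**1. Introduction.** The projective shape of $k$ labelled landmarks in $\mathbb R^m$ is their orbit under projective transformations. When the first $m+2$ landmarks form a frame, Mardia and Patrangenaru [10] identify the shape with a point of $(\mathbb RP^m)^q$, $q=k-m-2$. The extrinsic mean then consists of the leading eigenvectors of $q$ second moment matrices. Theorem 4.1 of [10] states that a Hotelling-type statistic $T^2$ converges to $\chi^2_M$, $M=mq$, if each leading eigenvalue is simple. A nonsingular tangential covariance is assumed tacitly. The general theory in [2] also needs a unique mean.

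A small gap between eigenvalues cannot be told from a zero gap, and it can make $T^2$ reject a true mean with probability close to one (Example 5.1). A similar failure in Gaussian principal component analysis is studied in [13], where a score test is found to keep its level. In our setting the score statistic tests only that each axis is *some* eigenvector.

Three earlier methods dispense with uniqueness. Hotz and Kelma [7] obtain finite-sample regions from Chebyshev's inequality, and note that they are much larger than the asymptotic ones. Takatsu and Kuchibhotla [14] split the sample. Their coverage guarantees do not depend on the dimension, but their regions cover one minimizer at a time and do not reduce to that of $T^2$. The closest work is Miyazaki [12], for general metric spaces. With a multiplier bootstrap and two tuning sequences, it gives uniform asymptotic coverage of the mean set, exact coverage under a further condition, and Wald equivalence at a fixed regular population. These are limit theorems on a fixed space, without a rate for the coverage error.

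We construct a statistic $W_n$ and a region $\mathcal C_n$ such that, for every population $Q$ with mean set $\mathcal M(Q)$ and every $n$,
$$\Pr\{\mathcal M(Q)\subset\mathcal C_n\}\ge 1-\alpha-C\sqrt{\beta/n}.$$
Here $\beta$ is the multivariate kurtosis and $C$ depends only on $m$ and $q$. To our knowledge, this is the first error rate free of the gap for a procedure that retains the efficiency of $T^2$.

The calibration adapts known ideas. Conditional chi-square tests for polyhedral hypotheses are justified in [1, 5], curvature enters the distribution theory for cones in [15], and the Kac–Rice test [16] uses a similar ratio of integrals. Our main task is to control such a statistic for nonnormal data, although it is discontinuous in both the sample mean and the sample covariance.

Section 2 defines $W_n$, and Section 3 collects the tools. Section 4 proves the main theorem. Section 5 treats efficiency and optimality, and Section 6 lets the number of landmarks grow. Section 7 comments on other shape spaces.

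**2. The cone of a mean shape.** Let $\mathcal S$ be the space of $q$-tuples of symmetric $(m+1)\times(m+1)$ matrices, with the trace inner product. The tuples of traceless matrices form a subspace $\mathcal S_0$ of dimension $N=qm(m+3)/2$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the operator norm, and $G_k(x)=\Pr(\chi^2_k\ge x)$. Throughout, $0<\alpha<1$.

Let $Y=([X_1],\dots,[X_q])$, $|X_s|=1$, have a law $Q$ that is not a point mass. Put $j(Y)=(X_sX_s^T)_{s\le q}$. Let $\mu$ be its mean and $\Sigma$ its covariance, an operator on $\mathcal S_0$. The diagonal blocks satisfy $\Sigma_{ss}\preceq I$, since $|X_sX_s^T|=1$. Write
$$\Sigma=BB^T,\qquad j(Y)=\mu+BZ,\qquad \beta=\beta(Q)=E|Z|^4,$$
where $B:\mathbb R^d\to\mathcal S_0$ is injective and $d=\operatorname{rank}\Sigma$. Thus $Z$ is standardized and $\beta\in[1,\infty)$ is Mardia's kurtosis [9]. For a random sample $Y_1,\dots,Y_n$, let $J$ and $\hat\Sigma=\hat B\hat B^T$ be the empirical versions of $\mu$ and $\Sigma$, with divisor $n$ and $\hat B$ injective.

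A *flat* $F$ is the set of shapes $\gamma=([\gamma_1],\dots,[\gamma_q])$, $|\gamma_s|=1$, with $\gamma_s\in F_s$, for given nonzero subspaces $F_s\subset\mathbb R^{m+1}$. A point is a flat. So is the set $\mathcal M(Q)$ of minimizers of $E|j(Y)-j(\gamma)|^2$, for which $F_s$ is the leading eigenspace of $\mu_s$. Hence $F\subset\mathcal M(Q)$ if and only if $\mu$ belongs to the closed convex cone
$$K_F=\{A\in\mathcal S: A_s=a_sI-H_s,\ a_s\in\mathbb R,\ H_s\succeq0,\ H_sF_s=0\text{ for all }s\}.$$
For a point, $K_\gamma=\{A:L_\gamma A=0,\ \Delta_\gamma(A)\ge0\}$, where
$$L_\gamma A=\big((I-\gamma_s\gamma_s^T)A_s\gamma_s\big)_{s\le q},\qquad \Delta_\gamma(A)=\min_s\min_{v\perp\gamma_s,\,|v|=1}(\gamma_s^TA_s\gamma_s-v^TA_sv).$$
We regard $L_\gamma$ as a map onto the $M$-dimensional space $\prod_s\gamma_s^\perp$.

Let $g_s$ be a leading unit eigenvector of $J_s$, with eigenvalue $l_s$. The statistic (4.11) of [10] can be written as
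$$T^2(\gamma)=n\,e^T(L_g\hat\Sigma L_g^T)^{-1}e,\qquad e_s=(l_sI-J_s)\gamma_s.\tag{2.1}$$

Now let $K\subset\mathbb R^d$ be any nonempty closed convex set, and let $\Pi$ be the nearest point map. It is 1-Lipschitz and is the gradient of a convex function. So its derivative $P$ exists almost everywhere and is symmetric, with $0\preceq P\preceq I$. Let $\Omega$ be the set of points outside $K$ where $P$ exists.

DEFINITION 2.1. For $y\in\Omega$, put $R=|y-\Pi y|$ and
$$p(y;K)=\int_R^\infty h_y(r)\,dr,\qquad h_y(r)\propto r^{-1}\det\{P+(r/R)(I-P)\}\,e^{-r^2/2},\tag{2.2}$$
where $h_y$ is a probability density on $(0,\infty)$. Put $p=1$ on $K$. At the remaining points, let $p$ be the upper limit of its values on $\Omega$. Put $p(y;\varnothing)=0$.

Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $I-P$. Since $\Pi$ is constant along normal rays, $a_1=1$, and so
$$h_y(r)\propto e^{-r^2/2}\prod_{i\ge2}(1-a_i+a_ir/R).\tag{2.3}$$
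It follows that $(\log h_y)''\le-1$. Also, $h_y$ is a mixture of chi densities with at most $d$ degrees of freedom, whence
$$p(y;K)\le G_d\{\operatorname{dist}^2(y,K)\}.\tag{2.4}$$

DEFINITION 2.2. For a flat $F$, let $\hat K=\{z:J+n^{-1/2}\hat Bz\in K_F\}$, and put
$$p_n(F)=p(0;\hat K),\qquad W_n(F)=G_M^{-1}\{p_n(F)\},\qquad \mathcal C_n=\bigcup\{F:p_n(F)>\alpha\}.$$

The choice of $\hat B$ is immaterial, since $p$ is invariant under rigid motions.

EXAMPLE 2.1. Take five planar landmarks, so that $m=2$ and $q=1$. In suitable orthonormal coordinates $(u,a,v)\in\mathbb R^2\times\mathbb R\times\mathbb R^2$, we have $K_\gamma\cap\mathcal S_0=\{u=0,\ |v|\le\sqrt3\,a\}$. If $(a,v)$ is interior to this circular cone, $p=G_2(R^2)$. If it is interior to the polar cone, $p=G_5(R^2)$. Between the two,
$$h_y(r)\propto r^2\{\omega R+(1-\omega)r\}e^{-r^2/2},\qquad \omega=(3+\sqrt3\,a/|v|)/4 .$$

**3. Normal distributions and convex hypotheses.** In this section $K$ is closed and convex, $0\in K$, and $\zeta\sim N(0,I_d)$. For $y\notin K$, put $b(y)=\langle y-\Pi y,\Pi y\rangle/R\ge0$. The first tool is a conditional form of Steiner's formula, in the spirit of [1, 5, 15, 16].

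PROPOSITION 3.1. *We have $\Pr\{p(\zeta;K)\le\alpha\}\le\alpha$. If $K$ has Lebesgue measure zero, this probability is at least $\alpha-E\min\{1,b(\zeta)/2\}$.*

PROOF. The maps $\phi_ty=\Pi y+t(y-\Pi y)$, $t>0$, are bi-Lipschitz, with $\Pi\phi_t=\Pi$ and $\phi_s\phi_t=\phi_{st}$. If a bi-Lipschitz map is differentiable at a point, its inverse is differentiable at the image. Hence $\phi_t\Omega=\Omega$. The Jacobian $D_t(y)=\det\{P+t(I-P)\}$ satisfies $D_{st}(y)=D_s(\phi_ty)D_t(y)$, and therefore
$$h_{\phi_ty}=h_y.\tag{3.1}$$

Let $f$ be the density of $\zeta$ and put $k(y)=\int_0^\infty f(\phi_ty)D_t(y)\,dt/t$. Then $k(\phi_ty)=k(y)/D_t(y)$. For measurable $g\ge0$, the substitution $z=\phi_ty$ gives
$$\int_\Omega\frac{f(y)}{k(y)}\int_0^\infty (gf)(\phi_ty)D_t(y)\frac{dt}t\,dy=\int_\Omega\frac{(gf)(z)}{k(z)}\int_0^\infty f(\phi_{1/t}z)D_{1/t}(z)\frac{dt}t\,dz=\int_\Omega gf .$$
Take $g=1\{p\le\alpha\}$ and change to $r=tR$. By (3.1),
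$$\Pr\{p(\zeta;K)\le\alpha\}=\int_\Omega f(y)\,\pi_y(b(y))\,dy.$$
Here $\pi_y(b)$ is the probability, under the density proportional to $e^{-br}h_y(r)$, of exceeding the upper $\alpha$-point $r_\alpha$ of $h_y$.

We have $\pi_y(0)=\alpha$ and $\pi_y'(b)=-\operatorname{Cov}_b(1\{r\ge r_\alpha\},r)\le0$. A density equal to $e^{-r^2/2}$ times a log-concave function has variance at most one [4]. Hence $\pi_y'\ge-1/2$, and both claims follow. □

*Change of covariance.* For positive definite $S$, put $p_S(y;K)=p(S^{-1/2}y;S^{-1/2}K)$. Every $y$ is uniquely of the form $x+S\nu$, where $x\in K$ and $\nu$ is in the outer normal cone at $x$. Here $x=\Pi_Sy$ is the projection in the metric $S^{-1}$. Following Minty [11], we label the pair $(x,\nu)$ by $w=x+\nu$. Then
$$y=\psi_S(w)=\Pi w+S(w-\Pi w),$$
and $\psi_S$ is bi-Lipschitz, with inverse $\Pi_S+S^{-1}(\mathrm{id}-\Pi_S)$. Consequently $\Pi_S$ is differentiable at $y$ exactly when $\Pi$ is differentiable at $w$. For $w\in\Omega$, the chain rule shows that $p_S(y;K)$ is given by (2.2) with $R$ and $P$ replaced by
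$$R_S=(\nu^TS\nu)^{1/2},\qquad P_S=P\{P+S(I-P)\}^{-1},\qquad P=P(w).\tag{3.2}$$

The next lemma converts a change of covariance into a displacement of the observation. The size of the displacement does not depend on $K$. Let $\Gamma$ be the union of the boundary of $\{y:p(y;K)\le\alpha\}$ and the null set $(\Omega\cup K)^c$.

LEMMA 3.1. *Let $\varepsilon=\|S-I\|\le1/2$ and $\operatorname{dist}(y,\Gamma)>\varepsilon(8d+4|y|)$. Then $p_S(y;K)\le\alpha$ if and only if $p(y;K)\le\alpha$.*

PROOF. We may assume $y\notin K$. Put $R=|\nu|$. Since $\langle y,\nu\rangle\ge\nu^TS\nu$, we have $R\le2|y|$ and $|w-y|\le2\varepsilon|y|$. Thus $w\in\Omega$. Write $R_S=cR$. Then $|c-1|\le\varepsilon$, and the eigenvalues of $S/c$ lie in $[e^{-3\varepsilon},e^{3\varepsilon}]$.

For $t=r/R$, put $\Lambda=t(I-P)\{P+t(I-P)\}^{-1}$, so that $0\preceq\Lambda\preceq I$. By (3.2), the density that defines $p_S(y;K)$ is proportional to $h_w(r)$ times
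$$\frac{\det\{P+t(S/c)(I-P)\}}{\det\{P+t(I-P)\}}=\det\{I-\Lambda+\Lambda^{1/2}(S/c)\Lambda^{1/2}\}\in[e^{-3d\varepsilon},e^{3d\varepsilon}].$$
So the log-odds of the two distribution functions differ everywhere by at most $6d\varepsilon$.

Let $H$ be the distribution function of $h_w$. Since $(\log h_w)''\le-1$, the bound $h_w(r+v)\le h_w(r)e^{-v^2/2}$ holds for all $v$ of at least one sign. Hence $\min(H,1-H)\le\sqrt{\pi/2}\,h_w$, and the derivative of $\log\{H/(1-H)\}$ exceeds $3/4$. Therefore $p_S(y;K)=1-H(r')$ for some $r'>0$ with $|r'-cR|\le8d\varepsilon$.

By (3.1), $p_S(y;K)=p(w';K)$, where $w'=x+r'\nu/R$. As $|w'-y|\le\varepsilon(8d+4|y|)$, the segment from $y$ to $w'$ misses $\Gamma$. □

*The size of $\Gamma$.* Wilkie [19] proved that the real field, expanded by all Pfaffian functions, is o-minimal. "Definable" will refer to this structure. It includes semialgebraic sets and the functions $r\mapsto\int_r^\infty v^{k-1}e^{-v^2/2}dv$. We use three standard facts ([18], Chapters 1, 3 and 4):

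- First-order constructions preserve definability.
- The boundary of a definable subset of $\mathbb R^d$ has dimension less than $d$, and so is null.
- In a definable family, the number of connected components is bounded.

The following is a known covering estimate (see [20]), whose short proof we include.

LEMMA 3.2. *For a definable family of null sets $\Gamma\subset\mathbb R^d$, there is a $C$ such that $\{y:\operatorname{dist}(y,\Gamma)\le\eta\}$ meets every unit cube in volume at most $C\eta$, for every member $\Gamma$ and every $\eta>0$.*

PROOF. Assume $\eta\le1$, and replace $\Gamma$ by its closure, which is still null. Choose a cubic grid of mesh $\eta$ with no vertex in $\Gamma$. In each cell that meets $\Gamma$, take a face of least dimension $i\ge1$ that meets $\Gamma$. The relative boundary of this face misses $\Gamma$. So its relative interior contains a whole component of the intersection of $\Gamma$ with its affine span.

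Only $O(\eta^{i-d})$ such spans pass within a bounded distance of the given cube. Each carries a bounded number of components. Hence $O(\eta^{1-d})$ cells near the cube meet $\Gamma$, which gives the bound. □

**4. The extrinsic mean set.** Let $\lambda$ be the smallest eigenvalue of $\Sigma$ on $\mathcal S_0$. Let $\delta>0$ be the minimum over $s$ of the distance from the largest eigenvalue of $\mu_s$ to the next *distinct* one, taken as $\infty$ when $\mu_s$ is scalar.

THEOREM 4.1. *There is a constant $C=C(m,q)$ such that the following hold for every $Q$ and every flat $F\subset\mathcal M(Q)$. In particular, $F$ may be any one extrinsic mean, or the whole mean set.*

(a) *For all $n$ and $x>0$,*
$$\Pr\{W_n(F)\ge x\}\le G_M(x)+C\sqrt{\beta/n}.$$
*Consequently, $\Pr\{\mathcal M(Q)\subset\mathcal C_n\}\ge1-\alpha-C\sqrt{\beta/n}$.*

(b) *If $\Pr(0<|\gamma_s^TX_s|<1)>0$ for some $\gamma\in F$ and some $s$, then $W_n(F)$ converges weakly to $\chi^2_M$.*

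(c) *If $\lambda>0$, then for all $n$,*
$$\sup_x|\Pr\{W_n(F)\ge x\}-G_M(x)|\le C\sqrt{\frac\beta n}+\frac{8N\sqrt M}{\delta\sqrt{\lambda n}}.$$

PROOF. Put
$$U=n^{-1/2}\sum_rZ_r,\qquad S=n^{-1}\sum_rZ_rZ_r^T-n^{-1}UU^T,\qquad K_n=\{z:\mu+n^{-1/2}Bz\in K_F\}.$$
Then $0\in K_n$. When $S$ is nonsingular we may take $\hat B=BS^{1/2}$, which gives $p_n(F)=p_S(U;K_n)$. Let $\kappa=\sqrt{\beta/n}$. We claim that
$$\sup_\alpha|\Pr\{p_n(F)\le\alpha\}-\Pr\{p(\zeta;K_n)\le\alpha\}|\le C\kappa.\tag{4.1}$$
We may assume $\kappa<1$, so that $n\ge2$.

For each $d\le N$, the sets $\{z\in\mathbb R^d:A+B'z\in K_F\}$ form a semialgebraic family, indexed by $A$, $B'$ and the projectors onto the $F_s$. The associated $\Omega$, $R$ and $P$ are semialgebraic, jointly in the parameters. By (2.2), $p$ is definable. So the sets $\Gamma$, with $\alpha$ as a further parameter, form a definable family of null sets. Summing Lemma 3.2 over unit cubes gives
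$$\Pr\{\operatorname{dist}(a+\tau\zeta,\Gamma)\le\eta\}\le C\eta\qquad(a\in\mathbb R^d,\ 1/2\le\tau\le1).\tag{4.2}$$

The Berry–Esseen theorem for Borel sets ([3], Theorem 13.2) states that, with $\ell=n^{-1/2}E|Z|^3$ and $C=C(d)$,
$$|\Pr(U\in\mathcal R)-\Pr(\zeta\in\mathcal R)|\le C\ell+C\sup_a\Pr\{\operatorname{dist}(a+\zeta,\partial\mathcal R)\le C\ell\}.\tag{4.3}$$
Here $\ell\le\sqrt d\,\kappa$. By (4.2), the bound (4.1) holds with $p(U;K_n)$ in place of $p_n(F)$.

It remains to account for $S$. Divide the sample into two halves, of sizes differing by at most one. Let $U_i$ and $\Theta_i$ be the sums of $n^{-1/2}Z_r$ and $n^{-1}(Z_rZ_r^T-I)$ over half $i$. Applying (4.3) to one half and to a neighbourhood of $\Gamma$, we get from (4.2)
$$\sup_a\Pr\{\operatorname{dist}(a+U_i,\Gamma)\le\eta\}\le C(\eta+\kappa).\tag{4.4}$$
We have $E\|\Theta_i\|^2\le\kappa^2$ and $E|U_i|^4\le\kappa^2+3d^2$. Hence $\xi_i=1+\|\Theta_i\|^2/\kappa^2+|U_i|^4$ has $E\xi_i\le C$. Also
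$$\varepsilon=\|S-I\|\le\|\Theta_1\|+\|\Theta_2\|+|U|^2/n,$$
and $1/n\le\kappa$. It follows that
$$\varepsilon(8d+4|U|)\le C_1\kappa\max(\xi_1,\xi_2),\qquad \Pr(\varepsilon>1/2)\le C\kappa .$$

Suppose $\varepsilon\le1/2$. By Lemma 3.1, the events $\{p_n(F)\le\alpha\}$ and $\{p(U;K_n)\le\alpha\}$ can disagree only if $\operatorname{dist}(U,\Gamma)\le C_1\kappa\xi_i$ for some $i$. Condition on half $i$ and apply (4.4) to the other half. This event then has probability at most $CE(C_1\kappa\xi_i+\kappa)\le C'\kappa$. This proves (4.1), and Proposition 3.1 gives (a).

For (b), the variable $L_\gamma j(Y)$ has mean zero and is not almost surely zero. So $K_n$ lies in the proper subspace $\ker(L_\gamma B)$. The sets $K_n=\sqrt nK_1$ increase, and the closure of their union is a convex cone $K_\infty$ in that subspace. Projections onto $K_n$ converge pointwise to the projection onto $K_\infty$. For a cone, $\langle y-\Pi y,\Pi y\rangle=0$. Hence $b(\zeta)$, computed for $K_n$, tends to zero almost surely. Now use Proposition 3.1 and (4.1).

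For (c), we first show that $K_F$ is a cone with vertex $\mu$ up to a quadratic error. Let $A\in K_F$. As in the definition of $K_F$, write $\mu_s=a_0I-H_0$ and $A_s=aI-(H_0+H)$. Then $\|H\|\le2|A_s-\mu_s|$. Split a unit vector as $v=v_0+v_1$, with $v_0\in\ker H_0$ and $v_1\perp\ker H_0$. Since $v_0^THv_0\ge0$,
$$v^T(H_0+2H)v\ge\delta|v_1|^2-4\|H\||v_1|\ge-4\|H\|^2/\delta .$$
Subtract $4\|H\|^2/\delta$ times the projector onto $F_s^\perp$ from $2A_s-\mu_s$. The result lies in the $s$th factor of $K_F$. The correction has norm at most $16\sqrt m\,|A_s-\mu_s|^2/\delta$, and may be replaced by its traceless part.

Take $B=\Sigma^{1/2}$ and $K^*=\Sigma^{1/2}K_n$. This set is a product $\prod_sK_s^*$ in $\mathcal S_0$. Write $\Sigma^{1/2}\zeta=x+\Sigma\nu$, with $\nu$ normal to $K^*$ at $x$. By normality and the preceding paragraph,
$$\langle\nu_s,x_s\rangle\le|\nu_s|\operatorname{dist}(2x_s,K^*_s)\le\frac{16\sqrt m\,|\nu_s||x_s|^2}{\delta\sqrt n}.$$
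Moreover $|x_s|\le|\Sigma^{-1/2}x|\le|\zeta|$, and $R=|\Sigma^{1/2}\nu|\ge\sqrt\lambda\,|\nu|$. Thus
$$b(\zeta)=\frac{\langle\nu,x\rangle}R\le\frac{16\sqrt M\,|\zeta|^2}{\delta\sqrt{\lambda n}}.\tag{4.5}$$
As $K_n$ is null and $E|\zeta|^2=N$, Proposition 3.1 and (4.1) complete the proof. □

REMARK 4.1. The order $n^{-1/2}$ in (a) is attained, for all $m$ and $q$. Let $X_1=(\cos a,\pm\sin a,0,\dots,0)^T$ with equal probabilities, where $0<a<\pi/4$, and let the other axes be constant. Then $d=\beta=1$ and $K_n=\{0\}$. For odd $n$ we have $|U|\ge n^{-1/2}$ and $S\le1$. So $p_n\le G_1(1/n)$ with probability one, whereas $1-G_1(1/n)\asymp n^{-1/2}$.

**5. Efficiency and size.** Nothing is lost by using $W_n$ once the gap is of larger order than $n^{-1/2}$. The next result covers the setting of [10] and its local alternatives.

THEOREM 5.1. *Let $m,q$ be fixed, and let $Q$ and $\gamma$ depend on $n$. Suppose that $L_\gamma\Sigma L_\gamma^T\succeq cI$ for a fixed $c>0$, that $\sqrt n\,L_\gamma\mu=O(1)$, and that $\sqrt n\,\Delta_\gamma(\mu)\to\infty$. Then $W_n(\gamma)-T^2(\gamma)\to0$ in probability.*

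PROOF. The data are bounded and $\Delta_\gamma$ is Lipschitz. Hence $\hat\Sigma-\Sigma\to0$ and $\sqrt n\,\Delta_\gamma(J)\to\infty$ in probability, and $\sqrt n\,L_\gamma J=O_p(1)$.

With probability tending to one, $\{z:L_\gamma(J+n^{-1/2}\hat Bz)=0\}$ is an affine subspace of codimension $M$. Its point nearest the origin is $O_p(1)$, so the constraint $\Delta_\gamma\ge0$ is strict there with probability tending to one. Near the origin, projection onto $\hat K$ is then projection onto this subspace. By (2.2), $W_n$ equals the score statistic:
$$W_n(\gamma)=n(L_\gamma J)^T(L_\gamma\hat\Sigma L_\gamma^T)^{-1}L_\gamma J.\tag{5.1}$$

Write $g_s=\gamma_s\cos\theta+v\sin\theta$, with $v\perp\gamma_s$ a unit vector and $0\le\theta\le\pi/2$. The eigenvector equation gives
$$v^TJ_s\gamma_s\cos\theta=(l_s-v^TJ_sv)\sin\theta\ge\Delta_\gamma(J)\sin\theta.$$
Thus $\tan\theta\le|L_\gamma J|/\Delta_\gamma(J)=o_p(1)$. The vector $e_s+(L_\gamma J)_s$ is a multiple of $\gamma_s$, and $e_s\perp g_s$. Its length is therefore at most $|L_\gamma J|\tan\theta=o_p(n^{-1/2})$. Rotate each $g_s^\perp$ onto $\gamma_s^\perp$ through the angle $\theta$. The two covariance matrices in (2.1) and (5.1) then differ by $o_p(1)$, and the result follows. □

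EXAMPLE 5.1. Without such a gap, $T^2$ fails. Let $m=q=1$, $\gamma=[1:0]$ and $X=(\cos\phi,\sin\phi)^T$. Let $(\cos2\phi,\sin2\phi)=(\pm\sin a,\pm\cos a)$, with independent fair signs. Then $\mu=I/2$ and $\beta=4$. If the sample mean of this vector is $\bar r(\cos\theta,\sin\theta)$, then
$$T^2=\frac{4n\bar r^2\sin^2(\theta/2)}{n^{-1}\sum_r\sin^2(2\phi_r-\theta)}\ge\frac{n\bar r^2\sin^2\theta}{\sin^2a\sin^2\theta+\cos^2a\cos^2\theta+o_p(1)}.$$
Now $\sqrt n\,\bar r(\cos\theta,\sin\theta)$ converges weakly to $(\zeta_1\sin a,\zeta_2\cos a)$. So the limiting rejection probability tends to one as $a\to0$. Adding a mass $n^{-2}$ at $\gamma$ makes $\gamma$ the unique mean and does not change the limit. Hence $T^2$ has asymptotic size one over the populations with simple eigenvalues and $\beta\le5$.

To measure the size of a region, put
$$\rho_Q(\gamma)=\inf\{|z|:\mu+Bz\in K_\gamma\}.$$
This is the Mahalanobis distance by which $\mu$ must move to make $\gamma$ a mean. Since $|(Bz)_s|\le|z|$, we have $|(\lambda_{\max}(\mu_s)I-\mu_s)\gamma_s|\le2\rho_Q(\gamma)$. So the sine of the angle from $\gamma_s$ to the leading eigenspace is at most $2\rho_Q(\gamma)/\delta$.

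THEOREM 5.2. (a) *Let $G_N(c_\alpha^2)=\alpha$, with $c_\alpha>0$. For all $Q$ and $n$,*
$$E\sup_{\gamma\in\mathcal C_n}\rho_Q(\gamma)\le(1+c_\alpha)\sqrt{N/n}.$$

(b) *Let $\beta(Q)\le n$ and $\sqrt n\,\rho_Q(\gamma)\le1/12$. Suppose a region contains $\gamma$ with probability at least $1-\alpha$ under every $Q'$ with $\gamma\in\mathcal M(Q')$ and $\beta(Q')\le9\beta(Q)$. Then under $Q$ it contains $\gamma$ with probability at least $1-\alpha-\sqrt{2n}\,\rho_Q(\gamma)$.*

(c) *Let $Q_\theta$, $|\theta|\le1$, have density proportional to $\exp\{\theta\sum_s(\gamma_s^TX_s)^2\}$ with respect to the uniform law, so that $\gamma$ is the unique mean for $\theta>0$. Suppose tests $\varphi_n$ satisfy $\sup_{0<\theta\le1}|E_\theta\varphi_n-\alpha|\to0$. Then there are $\theta_n<0$ with $\sqrt n\,\rho_{Q_{\theta_n}}(\gamma)\to\infty$ and $E_{\theta_n}\varphi_n\to\alpha$.*

Parts (a) and (b) show that $\mathcal C_n$ has the smallest possible order of size at each population. By (c), a test that is exact uniformly in the gap cannot give a bound like (a). So a one-sided inequality, as in Theorem 4.1(a), is the most that such a procedure can satisfy uniformly.

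PROOF. (a) Let $\gamma\in F$ with $p_n(F)>\alpha$. By (2.4), $J+n^{-1/2}\hat Bz\in K_F\subset K_\gamma$ for some $|z|\le c_\alpha$. Write $\hat B=BO$, where $OO^T=S$. Then
$$\sqrt n\,\rho_Q(\gamma)\le|U+Oz|\le|U|+c_\alpha(\operatorname{tr}S)^{1/2}.$$
Take expectations.

(b) Let $z$ attain $\rho=\rho_Q(\gamma)$. Let $Z^\circ$ be $Z1\{|Z|^2\le2\beta\}$ minus its mean. Then $E(ZZ^{\circ T})\succeq I/2$, so $E(ZZ^{\circ T})h=z$ has a solution with $|h|\le2\rho$. Put $dQ'=(1+h^TZ^\circ)\,dQ$, noting that $|h^TZ^\circ|\le4\rho\sqrt{2\beta}\le1/2$.

Under $Q'$, the vector $Z$ has mean $z$ and covariance at least $I/2$. Hence $\gamma\in\mathcal M(Q')$ and $\beta(Q')\le6(\beta^{1/4}+1/12)^4\le9\beta$. The chi-square divergence of $Q'$ from $Q$ is at most $4\rho^2$. By Pinsker's inequality, the two laws of the sample are within $\sqrt{2n}\,\rho$ in total variation.

(c) We use analytic continuation, as in [8]. Let $\tau$ be $\sum_s(\gamma_s^TX_s)^2$ centred under $Q_0$, with variance $\sigma^2$. The power at $\theta=h/\sqrt n$ is
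$$E_0\big[\varphi_ne^{h\sum_r\tau_r/\sqrt n}\big]\big/\big(E_0e^{h\tau/\sqrt n}\big)^n .$$
The denominator tends to $e^{\sigma^2h^2/2}$ locally uniformly in $h\in\mathbb C$, and the numerator is locally uniformly bounded. The ratios tend to $\alpha$ for $h>0$. By Vitali's theorem they do so for every $h$, and hence along some sequence $h_n\to-\infty$ with $|h_n|\le\sqrt n$. Finally, $\Delta_\gamma(\mu)$ vanishes at $\theta=0$ and has positive derivative in $\theta$. For $\theta<0$, therefore, $\rho_{Q_\theta}(\gamma)\ge|\Delta_\gamma(\mu)|/2\ge c|\theta|$. □

**6. Many landmarks.** The constant in Theorem 4.1 is not explicit in $q$, so a growing number of landmarks needs another argument. We make no independence assumption. The largest eigenvalue of $\Sigma$ may be of order $q$, as is natural when all axes share one noisy frame.

THEOREM 6.1. *Fix $m$ and $c\in(0,1)$. Let $q$, $Q$ and $F\subset\mathcal M(Q)$ depend on $n$, with $\lambda\ge c$ and $q^3\log n=o(n)$. Then*
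$$\Pr\{W_n(F)\ge x\}\le G_M(x)+o(1)$$
*uniformly in $x$, and so $\liminf\Pr\{\mathcal M(Q)\subset\mathcal C_n\}\ge1-\alpha$. If also $q^3=o(n\delta^2)$, then*
$$\sup_x|\Pr\{W_n(F)\ge x\}-G_M(x)|\to0.$$

PROOF. We have $d=N$ and $|Z|^2\le2q/c$. Theorem 4.1 covers bounded $q$, so by passing to subsequences we assume $q\to\infty$. Constants now depend only on $m$ and $c$. Take $B=\Sigma^{1/2}$ and $K^*=\prod_sK^*_s$ as in Section 4. By Proposition 3.1 and (4.5), it suffices to find a coupling with
$$p_n(F)-p(\zeta;K_n)=o_p(1).\tag{6.1}$$

*Step 1: reduction to the eigenvalues.* The convex sets involved lie in subspaces of codimension $M$, so at least $M$ of the $a_i$ in (2.3) equal one. The density of $t=r/R$ is proportional to $e^{-\Psi(t)}$, where
$$\Psi(t)=R^2t^2/2-\sum_{i\ge2}\log\{1+(t-1)a_i\}.$$
This function is convex. Put
$$u=\Psi'(1)=R^2-\sum_{i\ge2}a_i,\qquad v=\Psi''(1)=R^2+\sum_{i\ge2}a_i^2\ge M-1 .$$
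For $|t-1|\le1/2$, we have $\Psi''(t)/v=1+O(|t-1|)$. Hence, for bounded $z$,
$$\Psi(1+z/\sqrt v)-\Psi(1)=uz/\sqrt v+z^2/2+o(1).$$
It follows that $p-\Phi(-u/\sqrt v)\to0$ uniformly, where $\Phi$ is the standard normal distribution function. Indeed, along a sequence on which $u/\sqrt v$ has a finite limit, convexity gives dominated convergence. If $u/\sqrt v\to\infty$, the unnormalized mass of $z>0$ is at most $\sqrt v/u$, while that of $[-1,0]$ is bounded below. The case $u/\sqrt v\to-\infty$ is symmetric.

Use hats for the quantities belonging to $p_n(F)$, and no hats for those belonging to $p(\zeta;K_n)$. We have $R\le|\zeta|=O_p(\sqrt q)$. Also $R\to\infty$ in probability, since $R^2$ dominates a $\chi^2_M$ variable. So (6.1) will follow from
$$\hat R-R=o_p(1),\qquad\sum_i|\hat a_i-a_i|=o_p(\sqrt q).\tag{6.2}$$

*Step 2: coupling.* We use two results for standardized vectors in $\mathbb R^N$ with $|Z|^2\le\varrho$. By [6], Theorem 1, there is a coupling with
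$$E|U-\zeta|^2\le\varrho N(32+2\log_2n)/n.$$
By the matrix Chernoff inequality [17],
$$\Pr\Big(\Big\|n^{-1}\sum_rZ_rZ_r^T-I\Big\|>t\Big)\le2Ne^{-nt^2/(3\varrho)},\qquad 0<t\le1.$$
With $\varepsilon=\|S-I\|$, these give
$$\varepsilon=O_p(\sqrt{q\log n/n})=o_p(q^{-1}),\qquad \eta:=|U-\zeta|+2\varepsilon|U|=o_p(q^{-1/2}).$$

Work on the event $\varepsilon\le1/2$. Relative to $K^*$, write
$$y=\Sigma^{1/2}\zeta=x+\Sigma\nu,\qquad \Sigma^{1/2}U=\hat x+\hat\Sigma\hat\nu.$$
As in Lemma 3.1, $|\Sigma^{1/2}\hat\nu|\le2|U|$. Moreover
$$\Sigma^{-1/2}(\hat x-x)+\Sigma^{1/2}(\hat\nu-\nu)=U-\zeta-(S-I)\Sigma^{1/2}\hat\nu .$$
By normality, the two terms on the left have nonnegative inner product. Each therefore has length at most $\eta$. With $w=x+\nu$ and $\hat w=\hat x+\hat\nu$, the bounds $\Sigma_{ss}\preceq I$ and $\Sigma\succeq cI$ give
$$|\hat R-R|\le2\eta,\qquad\max_s|\hat w_s-w_s|\le(1+c^{-1/2})\eta.\tag{6.3}$$
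This proves the first half of (6.2), and shows that $\hat R>0$ with probability tending to one. If the projection is not differentiable at $\hat w$, Definition 2.1 lets us restore differentiability by moving $U$, with $S$ fixed, so that $U$ and $p_n(F)$ each change by less than $1/n$. The estimates are unaffected.

*Step 3: reduction to single landmarks.* The derivative of the Euclidean projection onto $K^*$ is block diagonal: $P(w)=\bigoplus_sP_s(w_s)$. Suppose first that $P\prec I$, and put $\Lambda=P(I-P)^{-1}$. By (3.2), the $a_i$ are the eigenvalues of
$$H=\Sigma^{1/2}(\Lambda+\Sigma)^{-1}\Sigma^{1/2},\qquad0\preceq H\preceq I.$$
They are the min–max values of $z^T\Sigma z/z^T(\Lambda+\Sigma)z$. So replacing $\Sigma$ by $\hat\Sigma$ changes each by at most $C\varepsilon$.

When $P$ varies, differentiation gives
$$dH=-\Xi\,(dP)\,\Xi^T,\qquad\Xi=H\Sigma^{-1/2}+(I-H)\Sigma^{1/2}.$$
Restricted to any one block, $\Xi$ has norm at most $c^{-1/2}+1$. Integrate along the segment from $P(w)$ to $P(\hat w)$. Lidskii's inequality bounds the total change of the ordered eigenvalues by the trace norm of the change of $H$. Hence
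$$\sum_i|\hat a_i-a_i|\le Cq\varepsilon+C\sum_s\|P_s(\hat w_s)-P_s(w_s)\|.\tag{6.4}$$
The matrix in (3.2) is continuous on $0\preceq P\preceq I$, so (6.4) holds without the restriction $P\prec I$.

*Step 4: few blocks change.* By (6.3), there are constants $\eta_n=o(q^{-1/2})$ such that $\max_s|\hat w_s-w_s|\le\eta_n$ with probability tending to one. Set $P_s=0$ where it is undefined, and put
$$\omega_s(w_s)=\sup_{|z-w_s|\le\eta_n}\|P_s(z)-P_s(w_s)\|.$$
Each entry $g$ of $P_s$ is semialgebraic, with values in $[-1,1]$. Its oscillation on this ball is at most
$$\int_{-1}^11\{\operatorname{dist}(w_s,\partial\{g\le a\})\le\eta_n\}\,da .$$
Apply Lemma 3.2 in the fixed dimension $N_0=m(m+3)/2$ of a block. It shows that $\omega_s$ has integral at most $C\eta_n$ over every unit cube.

The density of $w$ is $f(w)=f_\Sigma(\psi_\Sigma w)\det\{P+\Sigma(I-P)\}$, where $f_\Sigma$ is the $N(0,\Sigma)$ density. We compare its values at two points that differ only in block $s$.

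For $P\prec I$, the determinant equals $\det(I-P)\det(\Lambda+\Sigma)$. By the Schur complement formula, this is a factor free of $P_s$ times $\det(I-P_s)\det(\Lambda_s+V_s)$, where
$$V_s=\Sigma_{ss}-\Sigma_{s,-s}(\Lambda_{-s}+\Sigma_{-s,-s})^{-1}\Sigma_{-s,s},\qquad cI\preceq V_s\preceq I.$$
Here $-s$ denotes the other blocks. The product $\det(I-P_s)\det(\Lambda_s+V_s)$ lies in $[c^{N_0},1]$. So changing $P_s$ changes the determinant by a bounded factor. By continuity, this holds for all $0\preceq P\preceq I$.

If $w_s$ moves within a unit cube, $y$ changes by $x'+\Sigma\nu'$, where $x'$ and $\nu'$ are bounded vectors in block $s$. By convexity, $y^T\Sigma^{-1}y/2$ changes by at least $\langle\Sigma^{-1}y,x'\rangle+\langle y,\nu'\rangle$. Thus, for almost every $w$, the essential supremum of $f$ over that cube is at most
$$Cf(w)\exp\{C|y_s|+C|(\Sigma^{-1}y)_s|\}.$$
Average this bound over the cube, sum over cubes, and integrate out the other blocks. We obtain
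$$E\omega_s(w_s)\le C\eta_nE\exp\{C|y_s|+C|(\Sigma^{-1}y)_s|\}\le C'\eta_n,$$
because $y_s$ and $(\Sigma^{-1}y)_s$ are centred normal vectors in $\mathbb R^{N_0}$ with covariances at most $I/c$. The right side of (6.4) is therefore $o_p(1)+O_p(q\eta_n)=o_p(\sqrt q)$. This proves (6.2). □

REMARK 6.1. We do not claim that the range of $q$ is the largest possible. Also, when the mean is not unique, the exactness statements concern the test of each flat. The union $\mathcal C_n$ may cover $\mathcal M(Q)$ with limiting probability above $1-\alpha$.

**7. Other shape spaces.** Let a shape space be embedded as a compact semialgebraic subset $\mathcal X$ of a Euclidean space. A point $\gamma\in\mathcal X$ is an extrinsic mean exactly when the Euclidean mean lies in
$$K_\gamma=\{A:|A-\gamma|\le|A-\gamma'|\text{ for all }\gamma'\in\mathcal X\}.$$
These sets are closed and convex, and they form a semialgebraic family. The proof of Theorem 4.1(a) used nothing else. Its bound for the test of a given mean therefore holds on every such $\mathcal X$, with a constant depending only on $\mathcal X$. This includes spheres, Kendall's planar shape spaces, and the Grassmann manifolds of affine shapes.
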